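# The Minimax Constant for High-Confidence PAO Selection with Arbitrary Payoff Ranges, up to an Additive Polylogarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trials are needed to select, with probability $1-\delta$, a bandit arm whose mean is within $\epsilon$ of the best. For small $\epsilon$ and $\delta\to0$, we determine the optimal coefficient of $\ln(1/\delta)/(2\epsilon^2)$ up to an additive polylogarithmic term, for arbitrary payoff ranges. With $k$ arms of range one, the coefficient is

$$k+\sqrt k\,\ln k+(2-\ln 4)\sqrt k+\tfrac14\ln^2k+O(\ln^{3/2}k).$$

The lower bound applies to all adaptive strategies, and the upper bound is attained by a new sampling method. Every elimination method with a fixed schedule misses the optimum by a term of order at least $\sqrt k$.

## 1. Statement of Problem and Background

There are $k$ arms, or hypotheses, $H_1,\dots,H_k$. Each trial of $H_i$ gives an independent payoff with unknown mean $\mu_i$, confined to an interval of known length $\Delta_i>0$. We choose the unit of payoff so that $\max_i\Delta_i=1$.

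A strategy is *PAO* (probably approximately optimal) if, on every such instance, it returns with probability at least $1-\delta$ a hypothesis $H_j$ with $\mu_j\ge\max_i\mu_i-\epsilon$. Strategies may be adaptive and randomized. Let $T^*$ be the least $T$ for which some PAO strategy never uses more than $T$ trials.

Define

$$V=\sum_{i=1}^k\Delta_i^2,\qquad h_i=\Delta_i\ln\frac{e\sqrt V}{2\Delta_i},$$

and let $\Gamma$ be the unique number above $\max_ih_i$ such that

$$\sum_{i=1}^k\frac{\Delta_i^2}{(\Gamma-h_i)^2}=1.\tag{1}$$

Our main result, Theorem 6, says that for large $V$, small $\epsilon$ and $\delta\to0$,

$$T^*=\big(\Gamma^2+O(\ln^{3/2}V)\big)\frac{\ln(1/\delta)}{2\epsilon^2}.$$

### 1.1. Known Work and Results

Fong (1995) proved PAO bounds, in terms of the ranges $\Delta_i$, for Naive (uniform) sampling and for interval estimation. Strehl (n.d.) introduced the Laplace method. It samples the hypothesis maximizing $(z+s)/(z+n)$, where $s$ is the total payoff of that hypothesis in its $n$ trials. His Theorem 4, the starting point of this paper, gives a PAO guarantee after a fixed number of trials, of order $k\epsilon^{-4}\ln(1/\delta)$ for small $\delta$. Related greedy rules have since been analyzed through boundary crossings by Li, Fan and Hong (2023) and by Zhou, Li and Wang (2026).

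For equal ranges, the optimal order is $k\epsilon^{-2}\ln(1/\delta)$ (Even-Dar, Mannor & Mansour, 2006; Mannor & Tsitsiklis, 2004). Zhou and Tian (2022) treat unequal variances up to constant factors. The closest published result is that of Hassidim, Kupfer and Singer (2020). Their sample complexity approaches $k\ln(1/\delta)/(2\epsilon^2)$ when $\delta$ is small and $k\ge1/\delta$ is large, and they match it with a lower bound for elimination algorithms. We work in the opposite regime, where $\delta\to0$ first, and our lower bound covers all strategies. We know of no published result that identifies the lower-order terms.

Two ideas used below come from earlier work. Komiyama, Tsuchiya and Honda (2022) describe optimal fixed-budget error exponents by a game played over batch means, and our reduction to deterministic signals is in that spirit. Grossman and Moshkovitz (2016) and Gong and Sellke (2023), working with infinitely many arms, use rejection thresholds that move with the logarithm of the sample count. Gong and Sellke also obtain a lower bound by making sample means decline slowly. What is needed here in addition is an almost lossless way to turn each unsuccessful search for a good hypothesis into a saving on all the others.

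## 2. The Champion Sampling Method

Throughout, $V$ exceeds a sufficiently large absolute constant $V_0$, and the constants in $O(\cdot)$ are absolute. Write

$$v=\sqrt V,\quad \ell=\ln V,\quad v_i=\Gamma-h_i,\quad \pi_i=\frac{V}{v_i^2},\quad w_i=\pi_i\Delta_i^2,\quad b_i=\frac{v}{2\Delta_i}.$$

Since $h_i$ increases with $\Delta_i$ for fixed $V$, we have $0<h_i=\Delta_i(1+\ln b_i)\le\ell$. Equation (1) then gives

$$v\le\Gamma\le v+\ell,\quad |v_i-v|\le\ell,\quad \pi_i=1+O(\ell/v),\quad w_i\le2,\quad \sum_iw_i=V.\tag{2}$$

We first describe the method for deterministic data. Each $H_i$ has a piecewise continuous *signal* $f_i$ and a *clock* $n_i\ge0$. The signal has been read on $[0,n_i]$, and the *cost* so far is $\sum_iw_in_i$. In the proof of Theorem 6, the signals will be rescaled batch means.

Let $x_i(n)=n^{-1}\int_0^nf_i$ be the running mean, and abbreviate $x_i=x_i(n_i)$. The *misfit* of a vector $\nu\in\mathbb R^k$ and the *residual* are

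$$\mathcal E(\nu)=\sum_i\pi_i\int_0^{n_i}(f_i-\nu_i)^2dt,\qquad \rho=\sum_i\pi_i\int_0^{n_i}t^2\dot x_i(t)^2dt.$$

Since $f_i=x_i+t\dot x_i$, differentiation with respect to each clock shows that

$$\mathcal E(\nu)=\rho+\sum_i\pi_in_i(x_i-\nu_i)^2.\tag{3}$$

Call $\nu$ *plausible* if $\mathcal E(\nu)\le V$. Call $H_j$ *safe* if every plausible $\nu$ satisfies $\nu_j\ge\max_i\nu_i-\Gamma$. If $\rho>V$, no vector is plausible and every hypothesis is safe.

The method has three phases. Before each turn of Phase 2 and each visit of Phase 3, **it stops and returns a safe hypothesis if there is one.**

**Phase 1.** Advance every clock to $n_0=1-\tau$, where $\tau=200\ell^2/v$.

**Phase 2.** Initialize a counter $\Phi$ to $\Phi_0=200\ell$, and repeat the following *turn*.

1. Let $F(a)=\sum_iw_i\max(a,n_i)$, and let $\alpha$ solve $F(\alpha)=V$. Thus $\alpha$ is the level to which all lower clocks could be raised at a total cost of $V$.

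2. Set $\gamma=\Phi/(10v\ell)$, and define a slope and an index by
$$g(t)=\begin{cases}\sqrt{1/\ell+\gamma},&t\le\alpha,\\ 1+\gamma,&t>\alpha,\end{cases}\qquad I_i(n)=x_i(n)-h_i+\Delta_i\int_{n_0}^n\frac{g(t)}t\,dt.$$

3. Let $\theta=\max_iI_i(n_i)$. Advance the clock of a maximizer $H_i$ until $n_i=b_i$ or $I_i(n_i)=\theta-1/v$. Let $y_1$ and $y_2$ be the parts of this turn's cost incurred at clock values below and above $\alpha$.

4. If $n_i=b_i$, call $H_i$ the *champion*, set $J=i$, and go to Phase 3. Otherwise the turn *fails*, and $\Phi$ increases by $y_1/\ell+\gamma(y_1+y_2)$.

**Phase 3.** Keep the last value of $\theta$. For $i\ne J$, define

$$e_i=n_i\Big(1-\frac{2(x_i-\theta-h_i)}{v_i}\Big).$$

Repeat the following *visit*: choose $i\ne J$ with the smallest $e_i$, and advance its clock until $e_i$ has increased by $1/V$ or $n_i=100$.

Phase 3 is a relative of the Laplace method, because

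$$e_i\ge a\iff x_i+\frac{av_i}{2n_i}\le\theta+h_i+\frac{v_i}2.\tag{4}$$

The expression $x_i+av_i/(2n_i)$ is the sample mean after adding an imaginary payoff $av_i/2$.

### 2.1. Basic Theoretical Properties

The first proposition shows that a turn cannot be long unless it creates residual or ends with a high index.

**Proposition 1**

*Suppose a turn advances the clock of $H_i$ from $p$ to $q$, and $I_i(n)\ge I_i(q)-u$ for all $n\in[p,q]$. For any nonnegative nondecreasing step function $\varphi$, the residual increases by at least*

$$w_i\int_p^q(2\varphi g-\varphi^2)\,dt-2\pi_i\Delta_i\,q\,\varphi(q)\,u.$$

*Proof.* We have $t^2\dot x_i^2\ge-2\Delta_i\varphi\,t\dot x_i-\Delta_i^2\varphi^2$ and $-t\dot x_i=\Delta_ig-t\dot I_i$. It therefore suffices to show that $\int_p^qt\varphi\dot I_i\,dt\le q\varphi(q)u$.

For $0\le r<q\varphi(q)$, the set $\{t\in[p,q]:t\varphi(t)>r\}$ is an interval from some $t_r$ to $q$. By Fubini's theorem,

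$$\int_p^qt\varphi\dot I_i\,dt=\int_0^{q\varphi(q)}\big(I_i(q)-I_i(t_r)\big)\,dr\le q\varphi(q)u.\qquad\square$$

Searching for a champion lowers the affordable level $\alpha$. We next show that the residual created by failed turns covers this loss and leaves a surplus, which $\Phi$ records. The surplus pays for a steeper slope, and the steeper slope makes the surplus grow exponentially.

**Proposition 2**

*Phase 2 is well defined, has finitely many turns, and costs at most $V\tau/8$. Suppose it produces a champion, and let $\bar\rho$ and $\bar\alpha$ be the values of $\rho$ and $\alpha$ computed at its end. Then there are $u,P\ge0$ such that*

$$x_J\ge\theta+\Delta_J+u-P,\tag{5}$$

$$\bar\rho\ge V(1-\bar\alpha)+3vP-\pi_Jvu-O(\ell^{3/2}).\tag{6}$$

*Proof.* Let $S$ be the cost of Phase 2 so far. Let $m$ be the sum of $w_i$ over hypotheses with $n_i>1-\tau/2$.

Whenever $S\le V\tau/8$, we have $m\le2S/\tau\le V/4$, and $F$ has slope at least $V-m$ on $[1-\tau/2,\infty)$. Also $Va\le F(a)\le Va+S$ for $a\ge n_0$. Hence $\alpha$ exists, is unique, and satisfies

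$$1-\tau/8\le1-S/V\le\alpha\le1.\tag{7}$$

We prove by induction that, at the start of every turn,

$$S\le V\tau/8\qquad\text{and}\qquad\rho\ge V(1-\alpha)+\Phi-\Phi_0.\tag{8}$$

Initially $S=0$ and $\alpha=1$, so (8) holds. Consider a turn that starts with (8), and use primes for values after it.

*The cost.* Any turn costs $y\le w_ib_i\le v$. A failed turn therefore multiplies $\Phi$ by at least $1+y/(10v\ell)\ge e^{y/(20v\ell)}$, so $\Phi\ge\Phi_0e^{S/(20v\ell)}$. The method has not stopped, so $\rho\le V$, and (8) gives $\Phi\le V+\Phi_0\le V\Phi_0$. Thus $S\le20v\ell^2$ and $S'\le21v\ell^2\le V\tau/8$.

*The change in level.* By (7), the interval $[n_0,1-\tau/2]$ has always been below $\alpha$. The values of $y_1$ in earlier turns therefore sum to at least $m\tau/2$. It follows that $\Phi\ge m\tau/(2\ell)$, or equivalently $2m/V\le\gamma/5$. Since $m'\le m+2$ and $\gamma\ge20/v$, we get $2m'/V\le\gamma$.

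After the turn, the function $F$ takes the value $V+y_2$ at the old level $\alpha$. Its slope on $[\alpha',\alpha]$ is at least $V-m'\ge 3V/4$. Therefore

$$V(\alpha-\alpha')\le\frac{y_2}{1-m'/V}\le(1+\gamma)y_2.\tag{9}$$

*A failed turn.* The index ends at its minimum over the turn. Proposition 1 with $u=0$ and $\varphi=g$, together with (9), gives

$$\rho'-\rho\ge(1/\ell+\gamma)y_1+(1+\gamma)^2y_2\ge V(\alpha-\alpha')+\Phi'-\Phi.$$

This completes the induction. By the Cauchy–Schwarz inequality,

$$\int_p^qt^2\dot x_i^2\,dt\ge p\,\big(x_i(q)-x_i(p)\big)^2.\tag{10}$$

A failed turn lowers $x_i$ by at least $1/v$, so it adds at least $\pi_in_0/V$ to $\rho$. Hence there are finitely many turns.

*The champion's turn.* Let $S,\alpha,\gamma,\Phi$ have their values at the start of this turn, and put $u=I_J(b_J)-\theta+1/v\ge0$. Apply Proposition 1 with $\varphi$ the indicator of $t>\alpha$. The residual increases by at least $(1+2\gamma)y_2-\pi_Jvu$. By (8) and (9),

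$$\bar\rho\ge V(1-\bar\alpha)+\Phi-\Phi_0-\pi_Jvu.\tag{11}$$

The definition of $u$ gives

$$x_J=\theta+\Delta_J+u-\frac1v-\Delta_J\Big(\int_{n_0}^{b_J}\frac{g(t)}t\,dt-\ln b_J\Big).$$

Split the integral at $\alpha$ and at $1$. By (7), the last subtracted term is at most

$$2\tau\sqrt{1/\ell+\gamma}+(1+\gamma)\frac{2S}V+\gamma\ell\ \le\ \frac{2\tau}{\sqrt\ell}+\frac{2S}V+2\gamma\ell,$$

where we used $\sqrt{1/\ell+\gamma}\le\ell^{-1/2}+\gamma\ell^{1/2}/2$. So (5) holds with $P=1/v+2\tau/\sqrt\ell+2S/V+2\gamma\ell$.

Because $\gamma\ge20/v$ in every turn, $\Phi\ge20S/v$. Thus

$$3vP=3+1200\ell^{3/2}+6S/v+0.6\Phi\le\Phi+O(\ell^{3/2}),$$

and (11) gives (6). $\square$

We can now bound the cost of the whole method, with no assumption on how the signals were generated.

**Proposition 3**

*For all signals, the method returns a safe hypothesis at cost at most $V+O(\ell^{3/2})$.*

*Proof.* Phases 1 and 2 together cost at most $V$. Suppose Phase 3 is reached. Let $p_i$ be the clocks at its start, and from now on let $F(a)=\sum_iw_i\max(a,p_i)$.

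For $i\ne J$, the choice of $\theta$ gives $x_i(p_i)\le\theta+h_i$. So initially $e_i\ge p_i\ge n_0$.

Consider the start of a visit, and suppose that no earlier visit reached clock value 100. Put $a=\min_{i\ne J}e_i$. This minimum has not decreased from one visit to the next. Hence $a\ge n_0$, and every previously visited hypothesis has $e_i\le a+1/V$. Let $R=\rho-\bar\rho$ be the residual created in Phase 3.

*Step 1: a consequence of not having stopped.* The champion is not safe, so there are a plausible $\nu$ and an $i\ne J$ with $\nu_i-\nu_J>\Gamma$. Put $\hat a=\min(a,1+1/v)$ and $\lambda=\hat aV/v_i$.

We use the inequality $cd^2\ge2\lambda d-\lambda^2/c$, valid for $c>0$. With (4) and (5), it gives

$$\pi_in_i(\nu_i-x_i)^2\ge2\lambda(\nu_i-\theta-h_i-v_i/2),$$

$$\pi_Jb_J(x_J-\nu_J)^2\ge2\lambda(\theta+\Delta_J+u-P-\nu_J)-\frac{2\lambda^2\Delta_J}{\pi_Jv}.$$

Add these, and use (3) and $\Gamma-h_i=v_i$:

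$$V\ge\bar\rho+R+\hat aV+2\lambda(u-P)+2\lambda\Delta_J\Big(1-\frac\lambda{\pi_Jv}\Big).$$

By (2), $\pi_Jv\le2\lambda\le3v$ and $\lambda/(\pi_Jv)\le1+O(\ell/v)$. The last term is therefore at least $-O(\ell)$. Substituting (6) yields $R+V(\hat a-\bar\alpha)\le O(\ell^{3/2})$.

If $\hat a=1+1/v$, the left side is at least $v$, which is impossible for large $V$. Consequently

$$a<1+1/v\qquad\text{and}\qquad R+V(a-\bar\alpha)\le O(\ell^{3/2}).\tag{12}$$

In particular, a hypothesis has clock below 2 when it is first visited.

*Step 2: the cost so far.* For each visited hypothesis, put $d_i=(n_i-a-1/V)_+$. If $d_i>0$, then $e_i\le a+1/V$ and $n_i\le100$ imply $x_i(n_i)-x_i(p_i)\ge v_id_i/200$. By (10), $R\ge V\sum_id_i^2/80000$. Since $\sum_iw_i^2\le2V$, the arithmetic–geometric mean inequality gives $\sum_iw_id_i\le R/2+O(1)$. The cost so far is therefore at most

$$F(a+1/V)+\sum_iw_id_i\le F(a)+R/2+O(1).$$

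If $a\ge\bar\alpha$, then $F(a)\le V+V(a-\bar\alpha)$.

If $a<\bar\alpha$, we use the convexity of $F$. We have $F(\bar\alpha)=V$, $F(n_0)\le V-V\tau/2$ and $\bar\alpha-n_0\le\tau$, so $F(a)\le V+V(a-\bar\alpha)/2$.

In both cases, (12) bounds the cost by $V+O(\ell^{3/2})$. The visit now starting adds at most $100w_i\le200$.

*Step 3: termination.* Suppose this visit, to $H_i$, reaches $n_i=100$. Then $e_i\le2$, so $x_i\ge\theta+0.48v$.

By (3), every plausible $\nu$ satisfies $|\nu_r-x_r|\le v_r/\sqrt{n_r}$ for all $r$. For $r\in\{i,J\}$ this bound is at most $0.11v$. For any other $r$, (4) and $e_r\ge n_0$ give

$$\nu_r\le\theta+h_r+v_r\Big(\frac12-\frac{n_0}{2n_r}+\frac1{\sqrt{n_r}}\Big)\le\theta+h_r+v_r\Big(\frac12+\frac1{2n_0}\Big)\le\theta+1.1v.$$

Since $\Gamma\ge v$, whichever of $H_i$ and $H_J$ has the larger running mean is safe, and the method stops.

Every other visit raises by $1/V$ some $e_i$ lying in $[n_0,2]$. This can happen only finitely often. $\square$

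We turn to the lower bound. The next proposition converts a difficult family of signals into a difficult bandit instance.

**Proposition 4**

*Let $\epsilon\le\min_i\Delta_i/v$ and $K,G,E>0$. Consider a PAO strategy using at most $T$ trials. If it samples $H_i$ a total of $N_i$ times and returns $H_j$, call $(n,j)$ its outcome, where $n_i=N_i/(Kw_i)$.*

*Suppose there are fixed signals with values in $[-3G,3G]$ such that each possible outcome admits a vector $\nu\in[-3G,3G]^k$ with $\mathcal E(\nu)\le E$ and $\max_i\nu_i-\nu_j>G$. Then*

$$\ln\frac1\delta\le\frac{2\epsilon^2KE}{(1-36/V)\,G^2}+o(T),$$

*where the $o(T)$ term depends only on $k$ and $T$.*

*Proof.* Let $\bar f_{i,r}$ be the average of $f_i$ over the $r$-th interval of length $1/(Kw_i)$. Define a law $Q$ under which all payoffs are independent, and the $r$-th payoff of $H_i$ takes the values $(1\pm\Delta_i)/2$ with mean $1/2+\epsilon\bar f_{i,r}/G$. Some outcome has $Q$-probability at least $p_0=1/(k(T+1)^k)$. Fix this outcome and its vector $\nu$.

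Let $Q_\nu$ be the bandit instance with the same supports and with means $1/2+\epsilon\nu_i/G$. The fixed outcome is an error on this instance, so it has $Q_\nu$-probability at most $\delta$.

Whether this outcome occurs depends only on the strategy's own randomness and the first $N_i$ payoffs of each $H_i$. Let $\Lambda$ be the log-likelihood ratio of $Q$ to $Q_\nu$ for those payoffs.

All the Bernoulli parameters involved are within $3/v$ of $1/2$. For such parameters, Taylor's theorem bounds the Kullback–Leibler divergence by $\mathrm{kl}(p,q)\le2(p-q)^2/(1-36/V)$. Jensen's inequality gives

$$\sum_{r\le N_i}(\bar f_{i,r}-\nu_i)^2\le Kw_i\int_0^{n_i}(f_i-\nu_i)^2dt.$$

Hence $\mathbb E_Q\Lambda\le2\epsilon^2KE/((1-36/V)G^2)$.

The variable $\Lambda$ is a sum of at most $T$ independent terms in $[-1,1]$. By Hoeffding's inequality, it exceeds its mean by more than $s=\sqrt{2T\ln(2/p_0)}$ with $Q$-probability at most $p_0/2$. Changing measure on the rest of the outcome gives $\delta\ge(p_0/2)\exp(-\mathbb E_Q\Lambda-s)$. $\square$

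The difficult signals are those that keep the Phase 2 indices almost constant.

**Proposition 5**

*Let $\zeta=1-2/v$. Define $f_i(t)=\zeta h_i$ for $t\le1$, and $f_i(t)=\zeta(h_i-\Delta_i-\Delta_i\ln t)$ for $1<t\le V/w_i$. For any clocks of cost at most $V-2$ and any $j$, there is a vector $\nu\in[-2v,2v]^k$ with*

$$\mathcal E(\nu)\le V+O(\ell)\qquad\text{and}\qquad\max_i\nu_i-\nu_j>\Gamma-5\ell/v.$$

*Proof.* Since $V/w_i=v_i^2/\Delta_i^2$, all signal values are $O(\ell)$. Integration gives

$$x_i(n)=\zeta\big(h_i-\Delta_i(\ln n)_+\big),\qquad\rho=\zeta^2\sum_iw_i(n_i-1)_+,$$

where we put $x_i(0)=\zeta h_i$.

Let $H_i$ have the smallest clock among the hypotheses other than $H_j$, and call that clock $a$. Since $a(V-w_j)\le V-2$ and $w_j\le2$, we have $a\le1$. Therefore

$$\rho\le\zeta^2\big(V-2-a(V-w_j)\big)\le\zeta^2V(1-a).$$

Set $\nu_i=\zeta h_i+v_i-\Delta_j$ and $\nu_j=\min(x_j,-\zeta\Delta_j)$, and set $\nu_r=x_r$ for all other $r$. These numbers lie in $[-2v,2v]$, and

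$$\nu_i-\nu_j\ge\Gamma-2(h_i+\Delta_j)/v>\Gamma-5\ell/v.$$

For $n_j>0$, the inequality $2+\ln s\le2\sqrt s$ gives

$$n_j(x_j-\nu_j)^2\le n_j\Delta_j^2\big(2+\ln(b_j/n_j)\big)_+^2\le4\Delta_j^2b_j=2v\Delta_j.$$

The resulting bound is trivial for $n_j=0$. Using (3), then $\zeta\le1-\Delta_j/v_i$, and finally (2), we obtain

$$\begin{aligned}\mathcal E(\nu)&\le\zeta^2V(1-a)+aV(1-\Delta_j/v_i)^2+2\pi_jv\Delta_j\\&\le V(1-\Delta_j/v_i)^2+2\pi_jv\Delta_j=V+O(\ell).\qquad\square\end{aligned}$$

Propositions 3 and 5 give nearly the same cost. Translating both into numbers of trials proves the main theorem.

**Theorem 6**

*There are absolute constants $A$ and $V_0$ such that the following holds for every $k$ and all ranges with $\max_i\Delta_i=1$ and $V\ge V_0$.*

*(a) Let $D=\sum_i\lceil V^{3/2}/(2\Delta_i)\rceil$. For all $\epsilon>0$ and $\delta\in(0,1)$,*

$$T^*\le\big(\Gamma^2+A\ln^{3/2}V\big)\frac{\ln(1/\delta)+D\ln V}{2\epsilon^2}+D.$$

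*(b) For $0<\epsilon\le\min_i\Delta_i/\sqrt V$,*

$$\Gamma^2-A\ln V\ \le\ \liminf_{\delta\to0}\frac{2\epsilon^2T^*}{\ln(1/\delta)}\ \le\ \limsup_{\delta\to0}\frac{2\epsilon^2T^*}{\ln(1/\delta)}\ \le\ \Gamma^2+A\ln^{3/2}V.$$

*Proof.* (a) Put

$$K=\frac{\Gamma^2\big(\ln(1/\delta)+D\ell\big)}{2\epsilon^2(V-1)}.$$

Divide each clock into intervals of length $1/V$. When the clock of $H_i$ enters a new interval, draw a batch of $M_i=\lceil Kw_i/V\rceil$ payoffs. On that interval, let $f_i$ equal $\Gamma/\epsilon$ times the batch mean. Run the champion method on these signals.

Clock $i$ never exceeds $b_i$, so there are $D$ possible batches in all. At most $Vn_i+1$ batches of $H_i$ are drawn. By Proposition 3, the number of trials is always at most

$$K\Big(\sum_iw_in_i+1\Big)+D\le K\big(V+O(\ell^{3/2})\big)+D,$$

which gives the stated bound.

The returned hypothesis is safe. It is therefore within $\epsilon$ of optimal whenever the vector $\nu=\Gamma\mu/\epsilon$ is plausible.

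For a batch of $H_i$ with mean $\bar X$, let $Z=2\sqrt{M_i}(\bar X-\mu_i)/\Delta_i$. This batch contributes at most $\Gamma^2Z^2/(4K\epsilon^2)$ to $\mathcal E(\nu)$. Hoeffding's lemma gives $\mathbb Ee^{sZ}\le e^{s^2/2}$ for all real $s$. Averaging over $s\sim N(0,1-1/V)$ yields $\mathbb Ee^{(1-1/V)Z^2/2}\le\sqrt V$.

Apply Markov's inequality to the product of these exponentials over all $D$ independent batches, drawn or not. We get

$$\Pr\big(\mathcal E(\nu)>V\big)\le V^{D/2}\exp\Big(-\frac{2K\epsilon^2(V-1)}{\Gamma^2}\Big)\le\delta.$$

(b) The last inequality follows from (a). For the first, apply Proposition 4 to the signals of Proposition 5, with $K=T^*/(V-2)$, $G=\Gamma-5\ell/v$ and $E=V+O(\ell)$. This gives

$$\ln(1/\delta)\le\frac{2\epsilon^2T^*}{\Gamma^2-O(\ell)}+o(T^*).$$

In particular $T^*\to\infty$ as $\delta\to0$, and the claim follows. $\square$

The next corollary puts the coefficient in explicit form.

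**Corollary 7**

*Both limits in Theorem 6(b) are*

$$V+\frac2{\sqrt V}\sum_{i=1}^k\Delta_i^3\ln\frac{e\sqrt V}{2\Delta_i}+O(\ln^2V).$$

*If all ranges equal one, they are*

$$k+\sqrt k\ln k+(2-\ln4)\sqrt k+\tfrac14\ln^2k+O(\ln^{3/2}k).$$

*Proof.* By (2), $V/v_i^2=1-2(v_i-v)/v+O(\ell^2/V)$. Substituting this in (1) gives $\Gamma=v+V^{-1}\sum_i\Delta_i^2h_i+O(\ell^2/v)$. For equal ranges, (1) gives exactly $\Gamma=\sqrt k+\frac12\ln k+1-\ln2$. Square these expressions. $\square$

### 2.2. Comparison with Scheduled Elimination

Suppose all ranges equal one. Call a strategy *scheduled* if the sorted list of its final sample counts is fixed in advance and it returns a most-sampled hypothesis. The list may depend on $k$, $\epsilon$ and $\delta$.

This class contains Naive sampling, median elimination, successive rejects (Audibert, Bubeck & Munos, 2010) and sequential halving (Karnin, Koren & Somekh, 2013), with any choice of round lengths. No member of the class attains the third term of Corollary 7.

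**Proposition 8**

*For large $k$ and $\epsilon\le k^{-1/2}$, any family of scheduled PAO strategies using $T_\delta$ trials satisfies*

$$\liminf_{\delta\to0}\frac{2\epsilon^2T_\delta}{\ln(1/\delta)}\ge\Gamma^2+0.005\sqrt k.$$

*Proof.* Here $\pi_i=w_i=1$. Adding one ignored trial of each hypothesis does not change the limit, so assume that all counts are positive. Take $K=T_\delta/k$, and let $n_1\ge\dots\ge n_k$ be the sorted final clocks. They sum to $k$.

Let $m(t)$ be the number of these clocks that are at least $t$. Give every hypothesis the signal whose running mean $x$ is zero on $[0,n_k]$ and satisfies $\dot x=-1/(m(t)t^2)$ on $(n_k,n_1]$. With $d=-x(n_1)$, the final residual is exactly $d$.

Given an outcome, assign the value $-d-1/n_1$ to the returned hypothesis and the value $1/n_k$ to a different, least-sampled hypothesis. Assign to every other hypothesis its running mean. The gap and the misfit of this vector both equal

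$$E=\frac1{n_k}+d+\frac1{n_1}=\sum_{r=2}^{k-1}\frac1{r(r-1)n_r}+\frac k{(k-1)n_k}.$$

All signal values and assigned values are at most $E$ in absolute value. Proposition 4 with $G=(1-1/k)E$ gives

$$\ln(1/\delta)\le\big(1+O(1/k)\big)\frac{2\epsilon^2T_\delta}{kE}+o(T_\delta).$$

It remains to bound $kE$ from below, uniformly over schedules. Let $q=\lfloor\sqrt k\rfloor$. The coefficients of $1/n_r$ for $r>q$ have average $c=(1+1/q)/(k-q)$, and all but the last are at most $c$. Since $1/n_k$ is the largest reciprocal, replacing each of these coefficients by $c$ does not increase the sum.

Using $k\ge2n_2+\sum_{r\ge3}n_r$ and the Cauchy–Schwarz inequality,

$$\sqrt{kE}\ge1+\sum_{r=3}^q\frac1{\sqrt{r(r-1)}}+\sqrt{(k-q)(1+1/q)}.$$

The last term is at least $\sqrt{k-1}$. Each summand is at least $\ln(r/(r-1))$, and for $r=3$ the excess is more than $0.0027$. Hence $\sqrt{kE}\ge\Gamma+0.0027-O(k^{-1/2})$. Squaring proves the claim. $\square$

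## 3. Future Work

The bounds in Theorem 6(b) differ by $O(\ln^{3/2}V)$, and we do not know the true order of the remainder. The upper bound is sharp only at very high confidence, because of the term $D\ln V$. For moderate $\delta$ it does not improve on median elimination. The lower bound requires small $\epsilon$, since it approximates the Bernoulli divergence by a quadratic. Removing either restriction while keeping a polylogarithmic remainder would be of interest. We have not optimized the numerical constants of the champion method or tested it experimentally.
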